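# A SHORT PROOF OF THE CHARACTERIZATION OF OPTIMAL REINSURANCE CONTRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiesel and Rüschendorf characterized the minimizers of $\varrho(X-R+\pi(R))$ over $R\in L^p$ through a chain rule for Banach lattice valued mappings. We obtain their characterization, together with the subdifferential formula behind it, by making two substitutions in one subgradient inequality. The only outside result in this proof is the Hahn–Banach separation theorem. We assume that $\pi$ is real valued, convex and continuous, and that $\varrho$ is convex, does not decrease when a positive constant is added, and satisfies a finiteness condition which is automatic for real valued $\varrho$. For continuous risk functionals the argument extends to restricted contracts with a strictly feasible budget, and to coalitions. We also correct two further statements of their paper.

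2010 *Mathematics Subject Classification*: 91B30, 46N10.
*Key words and phrases*: optimal reinsurance, subgradient, value function.

## 1. Introduction

The theory of optimal insurance under expected utility goes back to Borch (1962) and Arrow (1963). Deprez and Gerber (1985) found the first order condition for convex differentiable premium principles. Kiesel and Rüschendorf (2013), cited below as [KR], passed to general convex risk functionals $\varrho$ and pricing rules $\pi$ without differentiability. In their model the holder of a loss $X$ buys a coverage $R$ and faces the problem

$$\operatorname*{argmin}_{R\in L^p}\Psi(R),\qquad \Psi:=\varrho\circ g,\quad g(R):=X-R+\pi(R). \tag{1.1}$$

We work on a probability space $(\Omega,\mathcal F,\mathbf P)$, with $1\le p<\infty$, conjugate exponent $q$, and $X\in L^p$. We write $\langle Z,U\rangle=\mathbf E[ZU]$. The subdifferential $\partial f(x)$ consists of all $Z\in L^q$ with $f\ge f(x)+\langle Z,\cdot-x\rangle$, and is empty if $f(x)=\infty$. Throughout we assume:

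- $\pi:L^p\to\mathbb R$ is convex and continuous;
- $\varrho:L^p\to(-\infty,\infty]$ is convex and *cash monotone*, that is, $\varrho(L)\le\varrho(L+t)$ for all $L\in L^p$ and all constants $t\ge0$.

The main result of [KR] (Theorem 2.3 and Corollary 2.4, announced there as (1.4)) is the formula

$$\partial\Psi(R_0)=\{\mathbf E[Z]\,Y-Z\mid Z\in\partial\varrho(g(R_0)),\ Y\in\partial\pi(R_0)\} \tag{1.2}$$

and the resulting criterion: $R_0$ solves (1.1) exactly when $Z=\mathbf E[Z]\,Y$ for some such pair. We prove both under the condition

$$\varrho(g(R_1)+\varepsilon)<\infty\quad\text{for some }R_1\in L^p\text{ and some constant }\varepsilon>0. \tag{1.3}$$

This contains the result of [KR]. Their risk functionals are monotone, lower semicontinuous and subdifferentiable. A functional with a subgradient at every point is finite, so (1.3) holds. Condition (1.3) also holds if $\varrho$ is merely finite near $g(R_0)$, which their chain rule requires. If subdifferentiability is demanded only on the effective domain and (1.3) is dropped, the result is false (Example 2.5).

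The proof in [KR] quotes a chain rule for mappings into conditionally complete Banach lattices, following Ioffe and Levin (1972). It then determines the operator valued subdifferential of $g$ from directional derivatives and computes adjoints. Scalarized chain rules offer other routes to formulas like (1.2). Combari et al. (1994) and Boţ et al. (2008) obtain such rules from perturbation duality and conjugate functions. Mordukhovich et al. (2017) derive one from their calculus of normal cones and optimal value functions. In finite dimensions, Burke et al. (2021) give a simplified derivation through infimal convolution of conjugates, and Vielma (2026) gives one through Lagrangian duality.

Our proof is closest to the perturbation approach. The idea that multipliers are subgradients of a value function is classical (Rockafellar (1974)), and the function $v$ below is the usual one for composite problems; compare Vielma (2026, (2.4a) and Lemma 2.1). The simplification is that, for (1.1), none of the surrounding theory is needed. A small additional loss can be ceded in full to the insurer at a small additional premium. This bounds $v$ near the origin, without any continuity or semicontinuity of $\varrho$. Hence $v$ has a subgradient $Z$, and both $Z\in\partial\varrho(g(R_0))$ and the element $Y$ can be read from the inequality defining $Z$. We use no conjugates, duality theorem, sum or chain rule, directional derivatives or lattice theory.

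The main result is proved in Subsection 2.1. Subsection 2.2 treats restricted contracts and Section 3 treats coalitions. Section 4 compares individual and cooperative insurance. Theorems 2.11 and 4.3 of [KR] do not hold as printed, and we give counterexamples and corrected versions in Subsection 2.2 and Section 4. Appendix A derives the existence of subgradients from the separation theorem.

## 2. A single insurance taker

Given $R_0\in L^p$, put $L_0:=g(R_0)$. By the definition of $g$,

$$\langle Z,g(R)-L_0\rangle=\mathbf E[Z]\,(\pi(R)-\pi(R_0))-\langle Z,R-R_0\rangle. \tag{2.1}$$

We also note that

$$\partial(a\pi)(R_0)=a\,\partial\pi(R_0)\qquad\text{for }a\ge0. \tag{2.2}$$

For $a>0$ divide by $a$. For $a=0$ both sides equal $\{0\}$, since $\partial\pi(R_0)\ne\emptyset$ by Lemma A.1.

### 2.1. Unrestricted coverage

We first express membership in the right hand side of (1.2) as an inequality.

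**Lemma 2.1.** *Let $Z\in\partial\varrho(L_0)$ and $\xi\in L^q$. Then $\mathbf E[Z]\ge0$, and $\xi=\mathbf E[Z]\,Y-Z$ for some $Y\in\partial\pi(R_0)$ if and only if*

$$\langle Z,g(R)-L_0\rangle\ge\langle\xi,R-R_0\rangle\qquad\text{for all }R\in L^p. \tag{2.3}$$

*Proof.* The first claim follows from $\varrho(L_0)\ge\varrho(L_0-1)\ge\varrho(L_0)-\mathbf E[Z]$. By (2.1), inequality (2.3) says that $\xi+Z\in\partial(\mathbf E[Z]\,\pi)(R_0)$. Now use (2.2). ∎

**Theorem 2.2.** *Under (1.3), formula (1.2) holds for every $R_0\in L^p$.*

*Proof.* If $\xi$ lies in the right hand side, then Lemma 2.1 gives

$$\Psi(R)-\Psi(R_0)\ge\langle Z,g(R)-L_0\rangle\ge\langle\xi,R-R_0\rangle,$$

so $\xi\in\partial\Psi(R_0)$.

Conversely, let $\xi\in\partial\Psi(R_0)$ and define

$$v(U):=\inf_{R\in L^p}\{\varrho(g(R)+U)-\langle\xi,R-R_0\rangle\},\qquad U\in L^p.$$

By the choice of $\xi$, we have $v(0)=\varrho(L_0)\in\mathbb R$. The expression in braces is convex in $(R,U)$, because $\pi$ is convex and $\varrho$ is convex and cash monotone. Hence $v$ is convex. For small $U$ we have $\pi(R_1+U)\le\pi(R_1)+\varepsilon$, so the choice $R=R_1+U$ gives

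$$v(U)\le\varrho(g(R_1)+\varepsilon)-\langle\xi,R_1+U-R_0\rangle.$$

Thus $v$ is bounded above near $0$, and it has a subgradient $Z$ at $0$ by Lemma A.1. This means that

$$\varrho(g(R)+U)-\langle\xi,R-R_0\rangle\ge\varrho(L_0)+\langle Z,U\rangle\qquad\text{for all }R,U\in L^p.$$

Substituting $R=R_0$ gives $Z\in\partial\varrho(L_0)$. Substituting $U=L_0-g(R)$ gives (2.3), and Lemma 2.1 completes the proof. ∎

Since $\Psi(R_1)<\infty$, the minimizers of $\Psi$ are precisely the points at which $0$ is a subgradient. The case $\xi=0$ is therefore the optimality criterion.

**Corollary 2.3.** *Under (1.3), a coverage $R_0\in L^p$ solves (1.1) if and only if*

$$Z=\mathbf E[Z]\,Y\quad\text{a.s. for some }Z\in\partial\varrho(g(R_0))\text{ and }Y\in\partial\pi(R_0). \tag{2.4}$$

**Remarks 2.4.** (a) For $\xi=0$, the number $v(U)$ is the optimal value for the initial loss $X+U$. It does not depend on $R_0$, so one and the same $Z$ serves in (2.4) for all optimal coverages.

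(b) Monotonicity in the almost sure order was not used. For instance, the theorem applies to $\varrho(L)=\mathbf E[L]+\operatorname{Var}(L)$ on $L^2$.

The next example shows that (1.3) cannot be omitted.

**Example 2.5.** Let $\Omega=\{1,2\}$ carry the uniform distribution, and put

$$\varrho_0(L):=L(1)^+,\qquad \pi_0(R):=(\mathbf E[R])^+. \tag{2.5}$$

Take $X=1$ and $\pi=\pi_0$. Let $\varrho=\varrho_0$ on $D:=\{L\mid\mathbf E[(L^+)^2]\le1\}$ and $\varrho=\infty$ elsewhere. Then $\varrho$ is convex, monotone and lower semicontinuous, vanishes at $0$, and has a subgradient at each point of $D$.

We always have $\mathbf E[g(R)]\ge1$, and the only element of $D$ with mean at least $1$ is the constant $1$. Hence $R_0=1$ is optimal. As $\partial\pi(1)=\{1\}$, condition (2.4) asks for a constant subgradient of $\varrho$ at $1$. There is none, because $L_\delta:=(\sqrt{1-\delta},\sqrt{1+\delta})\in D$ satisfies, as $\delta\searrow0$,

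$$\varrho(L_\delta)-\varrho(1)=-\delta/2+O(\delta^2),\qquad \mathbf E[L_\delta-1]=O(\delta^2).$$

### 2.2. Restricted coverage

Let $K\subset L^p$ be a convex set of admissible coverages and let $c\in\mathbb R$ be a budget. We consider

$$\operatorname*{argmin}_{R\in K,\ \pi(R)\le c}\Psi(R) \tag{2.6}$$

under the condition

$$\varrho\text{ is bounded above near }g(R_1)\text{ for some }R_1\in K\text{ with }\pi(R_1)<c. \tag{2.7}$$

In [KR] one has $0\in K$ and $\pi(0)=0<c$. A real valued lower semicontinuous convex function on a Banach space is continuous (Ekeland and Temam (1976, Chapter I, Corollary 2.5)). So for such $\varrho$ condition (2.7) holds with $R_1=0$, and the next result gives Theorem 2.9 of [KR]. Write

$$N_K(R_0):=\{W\in L^q\mid\langle W,T-R_0\rangle\le0\text{ for all }T\in K\}.$$

**Theorem 2.6.** *Assume (2.7). A feasible $R_0$ solves (2.6) if and only if there are $Z\in\partial\varrho(g(R_0))$, $Y\in\partial\pi(R_0)$ and $\lambda\ge0$ with*

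$$W:=Z-(\mathbf E[Z]+\lambda)Y\in N_K(R_0),\qquad\lambda(\pi(R_0)-c)=0. \tag{2.8}$$

*Proof.* Suppose (2.8) holds and $R$ is feasible. Then $\lambda(\pi(R)-\pi(R_0))\le0$. Using (2.1) and $\mathbf E[Z]\ge0$, we get

$$\Psi(R)-\Psi(R_0)\ge(\mathbf E[Z]+\lambda)(\pi(R)-\pi(R_0))-\langle Z,R-R_0\rangle\ge-\langle W,R-R_0\rangle\ge0.$$

Conversely, let $R_0$ be optimal. On $L^p\times L^p\times\mathbb R$ define the convex function

$$w(U,V,s):=\inf\{\varrho(g(R)+U)\mid R+V\in K,\ \pi(R)\le c+s\}.$$

We have $w(0)=\varrho(L_0)\in\mathbb R$, and the choice $R=R_1-V$ shows that $w$ is bounded above near $0$. Lemma A.1 provides a subgradient $(Z,W,-\lambda)$ at $0$. Thus

$$\varrho(g(R)+U)\ge\varrho(L_0)+\langle Z,U\rangle+\langle W,T-R\rangle-\lambda s$$

whenever $R,U\in L^p$, $T\in K$ and $s\ge\pi(R)-c$. We substitute as follows.

- Taking $R=T=R_0$ and $U=0$ gives $\lambda s\ge0$ for all $s\ge\pi(R_0)-c$. Since $\pi(R_0)\le c$, it follows that $\lambda\ge0$ and $\lambda(\pi(R_0)-c)=0$.
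- Take $R=R_0$ and $s=0$. Then $T=R_0$ gives $Z\in\partial\varrho(L_0)$, while $U=0$ gives $W\in N_K(R_0)$.
- Taking $T=R_0$, $U=L_0-g(R)$ and $s=\pi(R)-c$ gives, by (2.1),
$$(\mathbf E[Z]+\lambda)(\pi(R)-\pi(R_0))\ge\langle Z-W,R-R_0\rangle.$$

By (2.2), the last inequality means that $Z-W=(\mathbf E[Z]+\lambda)Y$ for some $Y\in\partial\pi(R_0)$. ∎

For $X\ge0$, let $\mathcal R(X)$ be the set of coverages $I(X)$ with $I$ Borel and $0\le I(x)\le x$. Equivalently, it consists of the $\sigma(X)$-measurable $R$ with $0\le R\le X$.

**Corollary 2.7.** *If $X\in L^p_+$ and $K=\mathcal R(X)$, the condition $W\in N_K(R_0)$ in Theorem 2.6 is equivalent to*

$$R_0=X\ \text{ a.s. on }\{\mathbf E[W\mid X]>0\},\qquad R_0=0\ \text{ a.s. on }\{\mathbf E[W\mid X]<0\}.$$

*Proof.* Put $H:=\mathbf E[W\mid X]$. For $R\in K$ we have $\langle W,R\rangle=\mathbf E[HR]\le\mathbf E[H^+X]$. Equality holds exactly when $R=X$ on $\{H>0\}$ and $R=0$ on $\{H<0\}$, and $K$ contains such an $R$. ∎

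**Remark 2.8.** For $X>0$ and $\mathcal F=\sigma(X)$ this is Theorem 2.11 of [KR]. That theorem is stated for general $\mathcal F$ with $W$ in place of $\mathbf E[W\mid X]$, but the conditioning is necessary. Take the functionals (2.5) and $X=c=1$. The admissible coverages are the constants in $[0,1]$, and all of them are optimal. At $R_0=1/2$ we must have $Z=(2,0)$, $Y=1$ and $\lambda=0$. So $W=(1,-1)$ vanishes nowhere, although $0<R_0<X$.

## 3. Several insurance takers

Suppose that $n$ insurance takers have losses $X_i\in L^p_+$ and continuous, convex, cash monotone risk functionals $\varrho_i:L^p\to[0,\infty)$. They insure $\bar X:=\sum_iX_i$ jointly and share $\bar g(R):=\bar X-R+\pi(R)$. Their joint risk functional is

$$\widehat\varrho(S):=\inf\Big\{\sum_i\varrho_i(S_i)\ \Big|\ S_i\in L^p,\ \sum_iS_i=S\Big\}.$$

It is convex and cash monotone. It is also finite and locally bounded, because $0\le\widehat\varrho\le\varrho_1+\sum_{i\ge2}\varrho_i(0)$.

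Let $R_0$ be feasible and $\sum_iS_i=\bar g(R_0)$. As in [KR], we call $(R_0,S_1,\dots,S_n)$ a *coalitional solution* if $R_0$ minimizes $\widehat\varrho\circ\bar g$ over the feasible coverages and $(S_i)$ attains the infimum defining $\widehat\varrho(\bar g(R_0))$. We need the familiar description of optimal allocations; see, for example, Kiesel and Rüschendorf (2010).

**Lemma 3.1.** *Let $S=\sum_iS_i$. Then $Z\in\bigcap_i\partial\varrho_i(S_i)$ if and only if $\widehat\varrho(S)=\sum_i\varrho_i(S_i)$ and $Z\in\partial\widehat\varrho(S)$.*

*Proof.* Each of the two assertions is equivalent to

$$\sum_i\varrho_i(T_i)\ge\sum_i\varrho_i(S_i)+\Big\langle Z,\sum_iT_i-S\Big\rangle\qquad\text{for all }T_1,\dots,T_n\in L^p.$$

For the first, vary one $T_i$ at a time, or conversely add the subgradient inequalities. For the second, take the infimum over all $(T_i)$ with a prescribed sum, beginning with the sum $S$. ∎

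**Corollary 3.2.** *Let the $\varrho_i$ be as above and $\sum_iS_i=\bar g(R_0)$.*

(a) *In the unrestricted problem, $(R_0,S_1,\dots,S_n)$ is a coalitional solution if and only if $Z=\mathbf E[Z]\,Y$ for some $Z\in\bigcap_i\partial\varrho_i(S_i)$ and $Y\in\partial\pi(R_0)$.*

(b) *Impose the restrictions of (2.6), and suppose that $\pi(R_1)<c$ for some $R_1\in K$. For feasible $R_0$, the tuple is a coalitional solution if and only if (2.8) holds for some $Z\in\bigcap_i\partial\varrho_i(S_i)$, $Y\in\partial\pi(R_0)$ and $\lambda\ge0$.*

*Proof.* Apply Corollary 2.3 and Theorem 2.6 to $\widehat\varrho$ and $\bar X$, and use Lemma 3.1. ∎

These are the coalitional criteria of [KR]. Exactness of $\widehat\varrho$, which is assumed there, is not needed.

## 4. Individual versus cooperative insurance

Keep the assumptions of Section 3. Let $\pi(0)=0$, let $c_i\ge0$ be the individual budgets, and put $\bar c:=\sum_ic_i$. Theorem 4.3 of [KR] asserts that

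$$\inf_{\substack{R\in\mathcal R(\bar X)\\ \pi(R)\le\bar c}}\widehat\varrho(\bar g(R))\ \le\ \sum_i\ \inf_{\substack{R_i\in\mathcal R(X_i)\\ \pi(R_i)\le c_i}}\varrho_i(X_i-R_i+\pi(R_i)). \tag{4.1}$$

The proof there uses subadditivity of $\pi$ and treats $\sum_iI_i(X_i)$ as a function of $\bar X$. Both steps require a hypothesis.

**Examples 4.1.** (a) In the setting (2.5), take $\varrho_1=\varrho_2=\varrho_0$ and the subadditive rule $\pi=\pi_0$. Let $X_1=(1,0)$, $X_2=(0,1)$ and $c_1=c_2=1$. Since $\bar X=1$, the coalition can buy only constants, and the left side of (4.1) is $\widehat\varrho(1)=1$. The choices $R_1=X_1$ and $R_2=0$ show that the right side is at most $1/2$.

(b) On a one-point space take $n=2$, $\varrho_i(x)=x^+$, $\pi(r)=(r^+)^2$ and $X_i=c_i=1$. The left side of (4.1) is $7/4$ and the right side is $3/2$.

The pooling argument of [KR] can be repaired by conditioning on $\bar X$.

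**Theorem 4.2.** *Suppose that $\pi$ is subadditive and that $f(\mathbf E[T\mid\bar X])\le f(T)$ for all $T\in L^p$ and all $f\in\{\pi,\varrho_1,\dots,\varrho_n\}$. Then (4.1) holds. If the coalition may instead choose any $R\in L^p$ with $0\le R\le\bar X$ and $\pi(R)\le\bar c$, subadditivity alone suffices.*

*Proof.* Let the $R_i$ be individually feasible. Put $M_i:=X_i-R_i+\pi(R_i)$ and $R:=\mathbf E[\sum_iR_i\mid\bar X]$. Then $R\in\mathcal R(\bar X)$ and $\pi(R)\le\sum_i\pi(R_i)\le\bar c$. The sum

$$\sum_i\mathbf E[M_i\mid\bar X]=\bar X-R+\sum_i\pi(R_i)$$

exceeds $\bar g(R)$ by a nonnegative constant. Therefore

$$\widehat\varrho(\bar g(R))\le\sum_i\varrho_i(\mathbf E[M_i\mid\bar X])\le\sum_i\varrho_i(M_i).$$

Taking the infimum over the $R_i$ gives (4.1). For the last assertion, omit the conditional expectations. ∎

## Appendix A. Existence of subgradients

A function $f:E\to[-\infty,\infty]$ on a real normed space is convex if its strict epigraph $\{(x,r)\in E\times\mathbb R\mid r>f(x)\}$ is convex. Taking an infimum over one variable projects the strict epigraph, and so preserves convexity.

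We use the Hahn–Banach theorem in the following form: if a convex subset $C$ of a real normed space has an interior point and $y\notin C$, then some nonzero continuous linear functional $\varphi$ satisfies $\varphi\le\varphi(y)$ on $C$. The following consequence is standard (see Ekeland and Temam (1976, Chapter I)).

**Lemma A.1.** *If a convex function $f:E\to[-\infty,\infty]$ is finite at $x_0$ and bounded above near $x_0$, then it has a continuous subgradient at $x_0$.*

*Proof.* The strict epigraph has an interior point and does not contain $(x_0,f(x_0))$. Hence there is a nonzero pair $(\ell,\alpha)\in E^*\times\mathbb R$ with

$$\ell(x-x_0)\le\alpha\,(r-f(x_0))\qquad\text{whenever }r>f(x).$$

Taking $x=x_0$ gives $\alpha\ge0$. If $\alpha=0$, then $\ell\le0$ near the origin, so $\ell=0$, which is excluded. Thus $\alpha>0$ and $\ell/\alpha$ is a subgradient. ∎

## References

K. J. Arrow (1963), *Uncertainty and the welfare economics of medical care*, Amer. Econom. Rev. 53, 941–973.

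K. Borch (1962), *Equilibrium in a reinsurance market*, Econometrica 30, 424–444.

R. I. Boţ, S.-M. Grad, and G. Wanka (2008), *A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces*, Math. Nachr. 281, 1088–1107.

J. V. Burke, T. Hoheisel, and Q. V. Nguyen (2021), *A study of convex convex-composite functions via infimal convolution with applications*, Math. Oper. Res. 46, 1324–1348; arXiv:1907.08318.

C. Combari, M. Laghdir, and L. Thibault (1994), *Sous-différentiels de fonctions convexes composées*, Ann. Sci. Math. Québec 18, 119–148.

O. Deprez and H. U. Gerber (1985), *On convex principles of premium calculation*, Insurance Math. Econom. 4, 179–189.

I. Ekeland and R. Temam (1976), *Convex Analysis and Variational Problems*, North-Holland, Amsterdam.

A. D. Ioffe and V. L. Levin (1972), *Subdifferentials of convex functions*, Trudy Moskov. Mat. Obshch. 26, 3–73 (in Russian).

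S. Kiesel and L. Rüschendorf (2010), *On optimal allocation of risk vectors*, Insurance Math. Econom. 47, 167–175.

[KR] S. Kiesel and L. Rüschendorf (2013), *On the optimal reinsurance problem*, Appl. Math. (Warsaw) 40, 259–280.

B. S. Mordukhovich, N. M. Nam, R. B. Rector, and T. Tran (2017), *Variational geometric approach to generalized differential and conjugate calculi in convex analysis*, Set-Valued Var. Anal. 25, 731–755; arXiv:1606.08749.

R. T. Rockafellar (1974), *Conjugate Duality and Optimization*, SIAM, Philadelphia.

J. P. Vielma (2026), *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.
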